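# Optimal feedback for constrained non-homogeneous scalar stochastic LQ control with regime switching and random coefficients

Claude

*Autonomous unpublished manuscript*

We solve in feedback form the stochastic linear-quadratic (LQ) problem with a scalar state in which non-homogeneous terms, regime switching, bounded random coefficients and a random closed convex control constraint occur together. The terminal cost is uniformly convex, the standard and singular cases are both covered, and the noise may degenerate. The Riccati equations are replaced by a system of fully nonlinear stochastic Hamilton–Jacobi–Bellman (HJB) equations, which has exactly one solution in a class of uniformly convex fields with Lipschitz derivative. Although this solution need not be twice differentiable, the feedback it defines is locally $H^1$ in the state. From every initial state, the closed-loop equation has a unique strong solution, and this solution is optimal. Examples show that the resulting Hölder exponent $1/2$ is best possible and that a continuous optimal feedback need not exist in dimension three or more. As an application, we solve the mean-variance asset-liability problem with convex portfolio constraints and a bounded random interest rate, for every target in the interior of the feasible range.

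**Keywords.** Constrained stochastic LQ problem, non-homogeneous terms, regime switching, stochastic HJB equation, closed-loop solvability, asset-liability management.

**Mathematics Subject Classification (2020)** 93E20 60H15 60H30 91G10

## 1 Introduction

The purpose of LQ theory is to express the optimal control as a function of the current state. For random coefficients, Bismut [1] found that this leads to a stochastic Riccati equation, which is a nonlinear backward stochastic differential equation (BSDE). Kohlmann and Tang [10] solved it for a scalar state, and Tang [21] solved it in every dimension.

Control constraints destroy the quadratic form of the value function. Hu and Zhou [8] observed that, for a homogeneous scalar problem with a cone constraint, the value is still quadratic on each half-line, so that two Riccati equations suffice. Hu, Shi and Xu [6] extended this to regime switching. In [7], which is our starting point, the same authors admitted non-homogeneous terms but no constraint. The value is then a quadratic polynomial whose linear coefficient solves a system of BSDEs with unbounded coefficients.

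Neither method applies when a constraint and non-homogeneous terms are both present. Convex duality still gives an optimal open-loop control; see Labbé and Heunis [13], Donnelly and Heunis [4], and Czichowsky and Schweizer [2]. Recently, Li, Li, Li and Luo [14] obtained a feedback for a cone-constrained mean-field problem, handling its linear terms through a one-sided invariance of the optimal state. See also [22] for interval constraints.

In general one must turn to the stochastic HJB equation of Peng [18], which is fully nonlinear and degenerate here. Qiu developed weak solutions for a class of such equations [19] and, recently, existence and uniqueness of viscosity solutions [20]. Feedback synthesis requires more than a characterization of the value. The formal feedback involves a second derivative that exists only almost everywhere, and a degenerate state can stay in the exceptional set. This already happens in [8] at the origin.

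This paper solves the problem of [7] under a general closed convex constraint, which may depend on time, the Brownian path and the regime. The state is scalar, and Assumptions 1 and 2 below cover both cases of [7]. We prove the following.

* The stochastic HJB system has a unique solution in the class described in Section 3. The minimizer of its Hamiltonian is locally $H^1$ in the state, so it is defined at every point (Theorem 3.6).
* For every initial state, the closed-loop equation has exactly one strong solution, and this solution is optimal. These solutions form a flow of homeomorphisms (Theorem 4.1).
* The Hölder exponent $1/2$ of the feedback cannot be raised, and continuity can fail in dimension $d\ge3$ (Proposition 4.4). We do not settle dimension two.

The regularity of the feedback and the well-posedness of the closed loop are the main contribution. They need no nondegeneracy of the noise and no continuity of the coefficients in time or in the Brownian path. To our knowledge they are new.

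The key step is a BMO estimate for the difference quotient of two optimal controls with respect to their states. Summing it over neighbouring trajectories bounds the Dirichlet integral of the feedback. Several other ingredients are borrowed. Inverting the optimal flow is the method of Tang [21] and, for utility fields under additional regularity, of El Karoui and Mrad [5] and Mania and Tevzadze [17]. The equation for a difference quotient is the characteristic BSDE of Ma, Wu, Zhang and Zhang [16]. The passage from one regime to many by contraction follows [7]. Our uniqueness proof combines convex duality with a smoothing of the absolute value familiar from Kruzhkov [11].

Our application is mean-variance asset-liability management. The no-shorting solutions in [15, 8, 6] remove the target by a deterministic translation of wealth; see also [3] for cone constraints in semimartingale markets. A random interest rate or an unhedgeable liability generally prevents this reduction. Theorem 5.1 allows both.

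Section 2 states the problem. Section 3 treats the HJB system, Section 4 the optimal feedback, and Section 5 the application.

## 2 Problem formulation

Let $W$ be an $n$-dimensional Brownian motion. Let $\alpha$ be an independent Markov chain on $\mathcal M=\{1,\dots,\ell\}$, $\ell\ge1$, with generator $(q_{ij})$ and $\alpha_0=i_0$. Denote by $\mathbb F$ and $\mathbb F^W$ the augmented filtrations of $(W,\alpha)$ and $W$ on $[0,T]$, and put $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$.

A prime denotes transposition. A subscript $x$ denotes the derivative in the space variable, whichever letter names that variable. The positive constant $c$ may change between occurrences. We often omit the arguments $(t,\omega,i)$.

A *field* is a function of $(t,\omega,x)$ that is measurable for the product of the $\mathbb F^W$-predictable and Borel $\sigma$-algebras. Write $\|\cdot\|_r$ for the norm of $H^1(-r,r)$, and set
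$$
\mathcal H=\Big\{\text{fields } w:\ \int_0^T\|w(t)\|_r^2\,dt<\infty\ \text{ a.s. for every } r>0\Big\}.
$$
We always use representatives that are continuous in $x$. Recall that $\|\cdot\|_r$ controls the supremum and the $1/2$-Hölder seminorm on $[-r,r]$.

Let $\mathcal C(L)$ be the set of convex $C^1$ functions $w$ on $\mathbb R$ such that $0\le w(x)\le L(1+x^2)$ and $w_x$ is $L$-Lipschitz. Such functions satisfy $|w_x(0)|\le2L$.

The state is the real-valued solution of
$$
dX(t)=\beta(t,X(t),u(t),\alpha_t)\,dt+\Sigma(t,X(t),u(t),\alpha_t)'dW(t),\qquad X(0)=x,\tag{2.1}
$$
where
$$
\beta(x,u)=Ax+B'u+b,\qquad \Sigma(x,u)=Cx+Du+\rho .
$$
A control is *admissible* if it is $\mathbb F$-progressive, $\mathbb E\int_0^T|u|^2dt<\infty$, and $u(t)\in\Gamma(t,\alpha_t)\subset\mathbb R^m$ a.e. With $h(u)=(u-p)'R(u-p)$, the problem is to minimize
$$
J(x,i_0,u)=\mathbb E\Big[\int_0^T\big(f(t,X(t),\alpha_t)+h(t,u(t),\alpha_t)\big)dt+\Phi(X(T),\alpha_T)\Big]\tag{2.2}
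$$
over admissible controls. The LQ case is
$$
f(x)=Q(x-q)^2,\qquad \Phi(x)=G(x-g)^2.\tag{2.3}
$$
We allow more general state costs, because the coupling between regimes produces them.

**Assumption 1.** For each $i$, the processes $A,B,C,D,b,\rho,p,R$ are bounded and $\mathbb F^W$-predictable. The matrix $R$ is symmetric and, for some $\delta>0$,
$$
R\ge0,\qquad R+D'D\ge\delta I_m .
$$
The set $\Gamma(t,\omega,i)$ is closed, convex and contains $0$. Its distance from each fixed point is $\mathbb F^W$-predictable.

**Assumption 2.** For each $i$, $f$ is a field and $\Phi(x,i)$ is $\mathcal F^W_T$-measurable. For some $L\ge1$, both belong to $\mathcal C(L)$ as functions of $x$, and $\Phi_{xx}\ge\delta$.

Assumption 1 includes the standard case $R\ge\delta I_m$ and the singular case $R\geq 0$, $D'D\ge\delta I_m$. If $\Gamma$ contains a bounded predictable process instead of $0$, one subtracts that process from the control. In the case (2.3), Assumption 2 holds when $Q,q,G,g$ are bounded, $Q\ge0$ and $G\ge\delta$, as in [7].

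**Lemma 2.1.** *Let Assumption 1 hold and let $\iota\in\{0,1\}$. Let $u$ be progressive, not necessarily constrained, with $\int_0^T|u|^2dt<\infty$ a.s. Let $X$ solve (2.1) with $(b,\rho)$ replaced by $(\iota b,\iota\rho)$. If $\mathbb E\int_0^T|u|^2dt<\infty$, then*
$$
X(t)^2+\mathbb E_t\int_t^T|u|^2ds\le c\,\mathbb E_t\Big[\iota+X(T)^2+\int_t^Tu'Ru\,ds\Big].\tag{2.4}
$$
*Moreover, $\mathbb E\int_0^T|u|^2dt<\infty$ whenever $\mathbb E\int_0^Tu'Ru\,dt<\infty$ and $\sup_\tau\mathbb EX(\tau)^2<\infty$, the supremum being over stopping times $\tau\le T$.*

*Proof.* For a large constant $\lambda$, Young's inequality gives
$$
\lambda X^2+2X(AX+B'u+\iota b)+|CX+Du+\iota\rho|^2+u'Ru\ge\tfrac\delta2|u|^2-c\iota .
$$
Apply Itô's formula to $e^{\lambda t}X^2$ and localize. Both assertions follow on removing the localization. $\Box$

Applied with $\iota=0$ to the difference of two controls, (2.4) shows that $J$ is strongly convex in $u$. It is also continuous, and the admissible set is nonempty, closed and convex. Hence there is a unique optimal open-loop control.

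## 3 Stochastic HJB equations with degenerate diffusion

Assumptions 1 and 2 are in force throughout this section. For $\gamma>0$ define
$$
\mathcal L(u;x,v,\gamma,\psi)=\tfrac12\gamma|\Sigma(x,u)|^2+\psi'\Sigma(x,u)+v\beta(x,u)+h(u),\qquad H=\min_{u\in\Gamma}\mathcal L .
$$
The Hessian in $u$ is $\mathsf R=2R+\gamma D'D\ge\delta\min(2,\gamma)I_m$. The unique minimizer is therefore
$$
\hat u=\operatorname{Proj}^{\mathsf R}_\Gamma\Big(-\mathsf R^{-1}\big[Bv+D'\psi+\gamma D'(Cx+\rho)-2Rp\big]\Big),\tag{3.1}
$$
where the projection is taken in the norm $(u'\mathsf Ru)^{1/2}$.

Consider the system
$$
\begin{cases}
dV(t,x,i)=-\Big[H(t,x,V_x,V_{xx},\Psi_x,i)+f(t,x,i)+\sum_jq_{ij}V(t,x,j)\Big]dt+\Psi(t,x,i)'dW,\\
V(T,x,i)=\Phi(x,i),\qquad i\in\mathcal M .
\end{cases}\tag{3.2}
$$
A *solution* is a family of fields $(V(i),\Psi(i))_{i\in\mathcal M}$ with three properties.

1. Almost surely, $V$ is continuous in $(t,x)$. For some constants $L_1,\delta_1>0$, we have $V(t,\cdot,i)\in\mathcal C(L_1)$ and $V_{xx}\ge\delta_1$.
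2. Each $\Psi(i)$ belongs to $\mathcal H$.
3. Equation (3.2) holds after integration against each function in $C_c^\infty(\mathbb R)$.

We write $\mathcal L[V]$, $H[V]$ and $\hat u[V]$ for evaluation at $(v,\gamma,\psi)=(V_x,V_{xx},\Psi_x)$. Since $0\in\Gamma$,
$$
|\hat u[V]|\le c(1+|x|+|\Psi_x|).\tag{3.3}
$$
Thus $H[V]$ is a.s. integrable on $[0,T]\times(-r,r)$, and property 3 makes sense. By strong convexity,
$$
\mathcal G(t,y,u,i):=\mathcal L[V](t,y,u,i)-H[V](t,y,i)\ge c\,|u-\hat u[V](t,y,i)|^2,\qquad u\in\Gamma .\tag{3.4}
$$

We use the Itô–Wentzell formula in the following form; see [12]. Suppose that $dU(t,x)=a\,dt+m'dW$, where $U,a,m$ are smooth in $x$, and $U$ and its spatial derivatives are continuous. Suppose that, on compact sets, $a$ and $m$ and each of their spatial derivatives are bounded by processes lying a.s. in $L^1(0,T)$ and $L^2(0,T)$, respectively. Then, for an Itô process $dX=\beta\,dt+\Sigma'dW$,
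$$
dU(t,X)=\big[a+U_x\beta+\tfrac12U_{xx}|\Sigma|^2+m_x'\Sigma\big]dt+(m+U_x\Sigma)'dW .
$$
Let $\chi_\varepsilon$ be a standard mollifier supported in $[-\varepsilon,\varepsilon]$.

**Lemma 3.1.** *Let $(V,\Psi)$ solve (3.2). Let $u$ be progressive, with $u(t)\in\Gamma(t,\alpha_t)$ and $\int_0^T|u|^2dt<\infty$ a.s., and let $X$ be its state. Then*
$$
V(t,X(t),\alpha_t)+\int_0^t\big(f(X)+h(u)\big)ds=V(0,x,i_0)+M(t)+S(t),\tag{3.5}
$$
*where $M$ is a local martingale starting at zero and $S$ is the nondecreasing process*
$$
S(t)=\lim_{\varepsilon\downarrow0}\int_0^t\!\!\int\chi_\varepsilon(X(s)-y)\,\mathcal G(s,y,u(s),\alpha_s)\,dy\,ds .\tag{3.6}
$$
*The limit is uniform in $t$, in probability. If $u$ is admissible, then $M$ is a martingale.*

*Proof.* The fields $V^\varepsilon=V*\chi_\varepsilon$ and $\Psi^\varepsilon=\Psi*\chi_\varepsilon$ satisfy the hypotheses of the Itô–Wentzell formula. Apply it for each regime $j$, and then apply the product rule to $\sum_jV^\varepsilon(t,X,j)1_{\{\alpha_t=j\}}$. The processes
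$$
m_j(t)=1_{\{\alpha_t=j\}}-\int_0^tq_{\alpha_sj}\,ds
$$
are martingales, so the coupling term of (3.2) cancels. The local martingale part is
$$
dM^\varepsilon=(\Psi^\varepsilon+V^\varepsilon_x\Sigma)'dW+\sum_jV^\varepsilon(t,X,j)\,dm_j .
$$
The drift is the integral against $\chi_\varepsilon(X-y)\,dy$ of
$$
\tfrac12V_{xx}(y)|\Sigma(X,u)|^2+\Psi_x(y)'\Sigma(X,u)+V_x(y)\beta(X,u)-H[V](y)-f(y).
$$

Replace $X$ by $y$ in $\Sigma$ and $\beta$, and replace $f(y)$ by $f(X)$. The expression becomes $\mathcal G(y,u)-h(u)-f(X)$. If $|X|\le r-1$ and $\varepsilon<1$, the Cauchy–Schwarz inequality bounds the resulting error in the drift by
$$
c_r\sqrt\varepsilon\,\big(1+|u|+\|\Psi\|_r\big).
$$
Its time integral tends to zero a.s. Since $\Psi\in\mathcal H$, dominated convergence for stochastic integrals shows that $M^\varepsilon$ converges to the local martingale $M$ given by the same formula with $(V,\Psi)$. This proves (3.5) and (3.6).

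If $u$ is admissible, the left side of (3.5) is dominated by an integrable variable. Localization gives $\mathbb ES(T)<\infty$. Hence $M$ is also dominated by an integrable variable and is a martingale. $\Box$

In the next four lemmas there is **one regime**, so that $\mathbb F=\mathbb F^W$ and the coupling term is absent. To keep track of constants, we assume $f(t,\cdot)\in\mathcal C(L_f(t))$ for a bounded deterministic Borel function $L_f$.

Let $(X^x,u^x)$ be the optimal pair starting from $x$. Define its adjoint process by the linear BSDE
$$
dY^x=-\big(AY^x+C'Z^x+f_x(X^x)\big)dt+(Z^x)'dW,\qquad Y^x(T)=\Phi_x(X^x(T)).
$$
Its remaining cost $J^x(t)=\mathbb E_t[\int_t^T(f(X^x)+h(u^x))ds+\Phi(X^x(T))]$ has a representation
$$
dJ^x=-\big(f(X^x)+h(u^x)\big)dt+(N^x)'dW,\qquad \int_0^T|N^x|^2dt<\infty\ \text{ a.s.}
$$
Put $\nu^x=BY^x+D'Z^x+2R(u^x-p)$.

Let $(\tilde X,\tilde u)$ be any square-integrable admissible pair on $[t,T]$, with remaining cost $\tilde J(t)$. Itô's formula for $Y^x(\tilde X-X^x)$ gives
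$$
\begin{aligned}
&\tilde J(t)-J^x(t)-Y^x(t)\big(\tilde X(t)-X^x(t)\big)\\
&\quad=\mathbb E_t\Big[\mathsf B_\Phi+\int_t^T\big(\mathsf B_f+(\tilde u-u^x)'R(\tilde u-u^x)+(\tilde u-u^x)'\nu^x\big)ds\Big],
\end{aligned}\tag{3.7}
$$
where $\mathsf B_w=w(\tilde X)-w(X^x)-w_x(X^x)(\tilde X-X^x)\ge0$.

Optimality therefore implies $\mathbb E\int_0^T(\tilde u-u^x)'\nu^xdt\ge0$ for all admissible $\tilde u$. Choose for $\tilde u$ the Euclidean projection of $u^x-\nu^x$ on $\Gamma$. Then $(\tilde u-u^x)'\nu^x\le-|\tilde u-u^x|^2$, so $\tilde u=u^x$. Hence, a.e.,
$$
(a-u^x)'\nu^x\ge0\qquad\text{for all }a\in\Gamma .\tag{3.8}
$$
In particular, every term on the right of (3.7) is nonnegative.

The following estimate is the source of the regularity of the feedback.

**Lemma 3.2.** *For $x_1<x_2$, put $\Delta x=x_2-x_1$, $\Delta X=X^{x_2}-X^{x_1}$, and so on. Almost surely, $\Delta X>0$ on $[0,T]$ and $c^{-1}\le\Delta Y/\Delta X\le c$. Moreover,*
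$$
\mathbb E\sup_t(\Delta X)^2\le c(\Delta x)^2,\qquad \mathbb E\sup_t\Big|\log\frac{\Delta X}{\Delta x}\Big|\le c,\tag{3.9}
$$
$$
\mathbb E\int_0^T\frac{|\Delta u|^2+|\Delta Z|^2}{\Delta X}\,dt\le c\,\Delta x .\tag{3.10}
$$
*The constant does not depend on $x_1,x_2$.*

*Proof.* Add the two instances of (3.7) for these trajectories and use (2.4):
$$
\Delta X(t)\Delta Y(t)\ge\mathbb E_t\Big[\delta\,\Delta X(T)^2+2\int_t^T\Delta u'R\Delta u\,ds\Big]\ge c^{-1}\Big(\Delta X(t)^2+\mathbb E_t\int_t^T|\Delta u|^2ds\Big).
$$
The usual estimates for linear equations with bounded coefficients then give
$$
\Delta Y(t)^2\le c\,\mathbb E_t\sup_{s\ge t}\Delta X(s)^2\le c\Big(\Delta X(t)^2+\mathbb E_t\int_t^T|\Delta u|^2ds\Big)\le c\,\Delta X(t)\Delta Y(t).
$$
This proves the first bound in (3.9). It also shows that $P=\Delta Y/\Delta X$ lies in $[c^{-1},c]$ before the first zero $\tau_0$ of $\Delta X$.

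Before $\tau_0$, set
$$
\Theta=\frac{\Delta u}{\Delta X},\qquad \zeta=\frac{\Delta Z}{\Delta X},\qquad \Lambda=\zeta-P(C+D\Theta).
$$
Set these three processes equal to zero afterwards. Before $\tau_0$, Itô's formula yields
$$
dP=-\Big[(2A+B'\Theta)P+C'\zeta+(C+D\Theta)'\Lambda+\frac{\Delta f_x}{\Delta X}\Big]dt+\Lambda'dW .
$$
By (3.8), $\Delta u'\Delta\nu\le0$. Division by $(\Delta X)^2$ gives
$$
\Theta'(2R+PD'D)\Theta\le-\Theta'(PB+PD'C+D'\Lambda).
$$
Consequently,
$$
|\Theta|+|\zeta|\le c(1+|\Lambda|).\tag{3.11}
$$

The drift of $P$ is thus bounded by $c(1+|\Lambda|^2)$. For large $\lambda$, the bounded process $e^{\lambda P}$ has drift at least $|\Lambda|^2-c$. Localizing before $\tau_0$, we obtain $\mathbb E_\tau\int_\tau^T|\Lambda|^2dt\le c$ for every stopping time $\tau$. The energy inequality for BMO martingales [9] says that this implies
$$
\mathbb E\Big(\int_0^T|\Lambda|^2dt\Big)^2\le2c^2.\tag{3.12}
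$$

Before $\tau_0$ we also have
$$
\log\frac{\Delta X(t)}{\Delta x}=\int_0^t\Big(A+B'\Theta-\tfrac12|C+D\Theta|^2\Big)ds+\int_0^t(C+D\Theta)'dW .
$$
By (3.11) and (3.12), the supremum of the absolute value of the right side has expectation at most $c$. So $\Delta X$ never vanishes, and (3.9) holds.

Finally, the integral in (3.10) is at most $\sup_t\Delta X\cdot\int_0^T(|\Theta|^2+|\zeta|^2)dt$. The Cauchy–Schwarz inequality, (3.9), (3.11) and (3.12) finish the proof. $\Box$

We now assemble the trajectories into fields. Let $\mathbb D$ denote the dyadic rationals.

**Lemma 3.3.** *There are fields $\Xi,V$ and fields $\kappa,\mathcal Z\in\mathcal H$ with the following properties.*

*(a) Almost surely, $\Xi$ is continuous, each $\Xi(t,\cdot)$ is an increasing homeomorphism of $\mathbb R$, and $\Xi(t,x)=X^x(t)$ for $x\in\mathbb D$.*

*(b) For $x\in\mathbb D$, we have $(V,V_x,\kappa,\mathcal Z)(t,X^x(t))=(J^x,Y^x,u^x,Z^x)(t)$. The first two identities hold a.s. for all $t$, and the last two hold a.e.*

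*(c) $V$ is continuous, $V(T)=\Phi$, $V_{xx}\ge c^{-1}$, and*
$$
V(t,\cdot)\in\mathcal C\Big(c_0L+c_0\int_t^TL_f(s)\,ds\Big),
$$
*where $c_0$ depends only on $T$ and the bounds in Assumption 1.*

*(d) Let $\tilde V$ correspond to another running cost $\tilde f$ obeying the same bounds as $f$. If $|f-\tilde f|\le\epsilon(t)(1+x^2)$ with $\epsilon$ deterministic and continuous, then*
$$
|V-\tilde V|(t,x)\le c(1+x^2)\int_t^T\epsilon(s)\,ds .
$$

*Proof.* Fix a positive integer $k$. Divide $[-k,k]$ at the points $x_j=j2^{-l}$, and let $\Delta_j$ be the difference between the objects starting from $x_{j+1}$ and $x_j$. By (3.9),
$$
\mathbb E\sum_j\sup_t(\Delta_jX)^2\le ck2^{-l}.
$$
So the largest gap tends to zero a.s., uniformly in $t$. The second bound in (3.9) shows that $\inf_tX^k(t)\to\infty$ and $\sup_tX^{-k}(t)\to-\infty$ in probability as $k\to\infty$. By monotonicity these limits hold a.s. This proves (a). In particular, $\{X^x(t):x\in\mathbb D\}$ is dense for every $t$.

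By Lemma 3.2, the rule $v(t,X^x(t))=Y^x(t)$ extends to a continuous field with $c^{-1}\le v_x\le c$. Put
$$
V(t,y)=J^0(t)+\int_{X^0(t)}^yv(t,a)\,da .
$$
By (3.7), $Y^{x_j}\Delta_jX\le\Delta_jJ\le Y^{x_{j+1}}\Delta_jX$. Summing and refining the partition gives $V(t,X^x(t))=J^x(t)$. Hence $V\ge0$ and $V(T)=\Phi$.

Next, interpolate the values $(u^{x_j},Z^{x_j})(t)$ linearly between the nodes $X^{x_j}(t)$. The interpolant has Dirichlet integral
$$
\mathcal E_{k,l}(t)=\sum_j\frac{|\Delta_ju|^2+|\Delta_jZ|^2}{\Delta_jX}.
$$
This is nondecreasing in $l$, by the Cauchy–Schwarz inequality. Therefore (3.10) gives
$$
\mathbb E\int_0^T\sup_l\mathcal E_{k,l}(t)\,dt\le ck .\tag{3.13}
$$
For a.e. $(t,\omega)$, the interpolants are thus bounded in $H^1(X^{-k}(t),X^k(t))$. They converge on a dense set, hence uniformly. Their limit $(\kappa,\mathcal Z)$ has Dirichlet integral at most $\sup_l\mathcal E_{k,l}$, and the limits are consistent in $k$. Set them equal to zero on the exceptional predictable null set. At $X^0(t)$ they equal $(u^0,Z^0)(t)$, so (a) and (3.13) imply $\kappa,\mathcal Z\in\mathcal H$. This proves (b).

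By (3.7) and density, every admissible pair on $[t,T]$ satisfies
$$
\tilde J(t)\ge V(t,\tilde X(t)).\tag{3.14}
$$
Taking $\tilde u=0$ gives the growth bound in (c). Now take $\tilde u=u^x$ and $\tilde X(t)=X^x(t)+e$. The difference $\tilde X-X^x$ solves an uncontrolled homogeneous equation. So (3.7), (3.14) and density give
$$
V(t,y+e)-V(t,y)-v(t,y)e\le\frac{c_0}2\Big(L+\int_t^TL_f\,ds\Big)e^2 .
$$
This is the Lipschitz bound in (c).

For (d), uniform convexity gives $y^2\le c(1+V(s,y))$. Since $\mathbb E_tJ^x(s)\le J^x(t)$ for $s\ge t$, it follows that $\mathbb E_tX^x(s)^2\le c(1+X^x(t)^2)$. Apply (3.14) for the cost $\tilde f$ to the pair $(X^x,u^x)$:
$$
(\tilde V-V)(t,X^x(t))\le\mathbb E_t\int_t^T(\tilde f-f)(s,X^x(s))\,ds\le c\big(1+X^x(t)^2\big)\int_t^T\epsilon\,ds .
$$
Density and symmetry give (d). $\Box$

**Lemma 3.4.** *There is $\Psi\in\mathcal H$ such that $(V,\Psi)$ solves (3.2) with one regime. Almost everywhere,*
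$$
\kappa=\hat u[V],\qquad \mathcal Z=\Psi_x+V_{xx}\Sigma(\cdot,\kappa).
$$

*Proof.* Write $v=V_x$, and set
$$
\bar\beta(y)=\beta(y,\kappa(y)),\qquad \bar\Sigma(y)=\Sigma(y,\kappa(y)),\qquad \bar f=f+h(\kappa),\qquad e=Av+C'\mathcal Z+f_x .
$$
Define
$$
\Psi(t,y)=N^0(t)-(v\bar\Sigma)(t,X^0(t))+\int_{X^0(t)}^y(\mathcal Z-v_x\bar\Sigma)(t,a)\,da .
$$
Then $\Psi\in\mathcal H$, and the asserted formula for $\mathcal Z$ holds.

Put $\nu=Bv+D'\mathcal Z+2R(\kappa-p)$. By (3.8) and continuity, for a.e. $(t,\omega)$ and all $y$, we have $\kappa(y)\in\Gamma$ and
$$
(a-\kappa(y))'\nu(y)\ge0\qquad\text{for all }a\in\Gamma .\tag{3.15}
$$
The gradient of $\mathcal L[V]$ in $u$ at $\kappa$ equals $\nu$. Hence $\kappa=\hat u[V]$, and
$$
H[V]+f=H_0-\tfrac12v_x|\bar\Sigma|^2,\qquad\text{where } H_0=\mathcal Z'\bar\Sigma+v\bar\beta+\bar f .\tag{3.16}
$$
By (3.15), the function $a\mapsto\nu(y)'\kappa(a)$ is minimal at $a=y$. So $\nu'\kappa_x=0$ a.e., and
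$$
(H_0)_x=\mathcal Z_x'\bar\Sigma+v_x\bar\beta+e .\tag{3.17}
$$

Fix dyadic numbers $a_1<a_2$ and a smooth function $\theta$ with primitive $\bar\theta$. We compute the differential of
$$
I(t)=\int_{X^{a_1}(t)}^{X^{a_2}(t)}\theta v\,dy=\lim_{l\to\infty}\sum_jY^{x_j}\big(\bar\theta(X^{x_{j+1}})-\bar\theta(X^{x_j})\big),
$$
where the sum is over the dyadic partition of $[a_1,a_2]$. Write $y_j=X^{x_j}(t)$, and $\Delta_jw=w(y_{j+1})-w(y_j)$ for a function $w$. By Itô's formula and Lemma 3.3(b), the finite sum has drift
$$
\sum_j\Big\{-e(y_j)\Delta_j\bar\theta+v(y_j)\Delta_j\big(\theta\bar\beta+\tfrac12\theta_x|\bar\Sigma|^2\big)+\mathcal Z(y_j)'\Delta_j(\theta\bar\Sigma)\Big\}
$$
and diffusion coefficient
$$
\sum_j\big\{\mathcal Z(y_j)\Delta_j\bar\theta+v(y_j)\Delta_j(\theta\bar\Sigma)\big\}.
$$

These are Riemann–Stieltjes sums with continuous integrands and absolutely continuous integrators. They therefore converge for a.e. $(t,\omega)$. Choose $r=r(\omega)$ larger than the suprema of $|X^{a_1}|$ and $|X^{a_2}|$, and put $n_r=1+\|\kappa\|_r+\|\mathcal Z\|_r$. The two sums are bounded by $c(\omega)n_r^2$ and $c(\omega)n_r$, respectively. Since $n_r\in L^2(0,T)$ a.s., we may pass to the limit in the time integral and in the stochastic integral.

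Integration by parts, (3.16) and (3.17) now give
$$
\begin{aligned}
dI={}&\Big\{\big[-\theta\bar f+\tfrac12\theta_xv|\bar\Sigma|^2\big]_{X^{a_1}}^{X^{a_2}}+\int_{X^{a_1}}^{X^{a_2}}\theta_x\big(H[V]+f\big)dy\Big\}dt\\
&+\Big\{\big[\theta(\Psi+v\bar\Sigma)\big]_{X^{a_1}}^{X^{a_2}}-\int_{X^{a_1}}^{X^{a_2}}\theta_x\Psi\,dy\Big\}'dW .
\end{aligned}\tag{3.18}
$$
For $\theta=1$ we have $I=J^{a_2}-J^{a_1}$. Comparison of the diffusion coefficients, with one endpoint equal to $0$, shows that $(\Psi+v\bar\Sigma)(X^x)=N^x$ for every $x\in\mathbb D$.

Finally, take $\phi\in C_c^\infty(-r,r)$ with $r$ deterministic. Let $\theta(y)=\int_{-\infty}^y\phi$ and $(a_1,a_2)=(-k,k)$. Up to the first time at which $X^{-k}\ge-r$ or $X^k\le r$, we have
$$
\int\phi V\,dy=\theta(\infty)J^k-I .
$$
The boundary terms in (3.18) cancel $\theta(\infty)\,dJ^k$, leaving
$$
d\int\phi V\,dy=-\Big(\int\phi\,(H[V]+f)\,dy\Big)dt+\Big(\int\phi\Psi\,dy\Big)'dW .
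$$
By Lemma 3.3(a), that first time a.s. does not occur in $[0,T]$ once $k$ is large. This proves (3.2). $\Box$

The next lemma assumes no regularity of the feedback associated with a competing solution.

**Lemma 3.5.** *With one regime, (3.2) has only one solution.*

*Proof.* Let $(\tilde V,\tilde\Psi)$ be a solution. Fix $x\in\mathbb D$ and drop the superscript $x$. Lemma 3.1 gives $\tilde V(t,X(t))\le J(t)$. For the opposite inequality, we show that
$$
w(t,y)=\tilde V(t,y)-J(t)-Y(t)\big(y-X(t)\big)
$$
is nonnegative. This holds at $T$, by convexity of $\Phi$.

In the weak sense, $dw=a\,dt+m'dW$, where $m\in\mathcal H$, $m_x=\tilde\Psi_x-Z$ and
$$
a=-H[\tilde V](y)-\big[f(y)-f(X)-f_x(X)(y-X)\big]+h(u)+Y\beta(y,u)+Z'\Sigma(y,u).
$$
The bracket is nonnegative. By (3.8), the sum of the last three terms does not decrease when $u$ is replaced by $\hat u[\tilde V](y)$. Let $\tilde\beta,\tilde\Sigma$ be the coefficients evaluated at this control. Then
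$$
a\le-\tfrac12w_{xx}|\tilde\Sigma|^2-m_x'\tilde\Sigma-w_x\tilde\beta\le\frac{|m_x|^2}{2w_{xx}}-w_x\tilde\beta .\tag{3.19}
$$

We claim that the continuous process $F(t)=\min_yw(t,y)$ is a supermartingale. Stop when $|X|+|Y|+J$ reaches a fixed large level. By uniform convexity, there is then a deterministic $r$ such that $w_x<-1$ on $(-\infty,-r]$ and $w_x>1$ on $[r,\infty)$. Stop also when $\int_0^t\|\tilde\Psi\|_{r+1}^2ds$ reaches a fixed level.

Choose $\phi\in C_c^\infty(-r-1,r+1)$ equal to $1$ on $[-r,r]$ and monotone on either side. Integration by parts on each side of the minimizer gives
$$
F=\tfrac12\int|\phi_x|\,w\,dy-\tfrac12\int\phi\,|w_x|\,dy .
$$
For $0<\varepsilon<1$, let $\eta$ be smooth and convex, with $\eta(s)=|s|$ for $|s|\ge\varepsilon$ and $0\le\ddot\eta\le c/\varepsilon$. Dots denote derivatives. Define $F_\varepsilon$ by replacing $|w_x|$ with $\eta(w_x)$. The set $\{|w_x|\le\varepsilon\}$ has length at most $c\varepsilon$, so $|F_\varepsilon-F|\le c\varepsilon^2$.

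The process $\int\phi\,\eta(w_x)\,dy$ is an Itô process with drift
$$
\int\Big[-a\,\big(\phi\,\dot\eta(w_x)\big)_x+\tfrac12\phi\,\ddot\eta(w_x)|m_x|^2\Big]dy .
$$
To see this, mollify $w$, apply Itô's formula and integrate by parts. On $[0,T]\times\operatorname{supp}\phi$, the mollifications of $a$ and $m_x$ converge a.s. in $L^1$ and $L^2$, respectively. The factor multiplying $a$ stays bounded and converges a.e., because $w_{xx}$ is bounded. This justifies the passage to the limit.

We have $\phi_x\dot\eta(w_x)=-|\phi_x|$, and $\phi=1$ wherever $\ddot\eta(w_x)\ne0$. Hence the drift of $F_\varepsilon$ is
$$
\tfrac12\int\ddot\eta(w_x)\Big(a\,w_{xx}-\tfrac12|m_x|^2\Big)dy\le c\int_{\{|w_x|\le\varepsilon\}}|\tilde\beta|\,dy\le c_r\sqrt\varepsilon\,\big(1+\|\tilde\Psi\|_r\big),
$$
by (3.19) and (3.3). Subtracting the time integral of the last expression from $F_\varepsilon$ leaves, after stopping, a bounded local supermartingale. Letting $\varepsilon\downarrow0$ shows that the stopped process $F$ is a supermartingale.

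Finally, $|F|\le c(1+X^2+Y^2)+J$, and the right side is uniformly integrable over stopping times. We may therefore remove both stoppings. Thus $F(t)\ge\mathbb E_tF(T)\ge0$, and $\tilde V(t,X^x(t))=J^x(t)$.

By density, $\tilde V=V$. Uniqueness of the semimartingale decomposition then gives $\tilde\Psi=\Psi$. $\Box$

We return to an arbitrary finite number of regimes.

**Theorem 3.6.** *Under Assumptions 1 and 2, the system (3.2) has a unique solution $(V,\Psi)$ in the sense of properties 1–3. For each $i$, there are $\kappa(i),\mathcal Z(i)\in\mathcal H$ such that, a.e.,*
$$
\kappa=\hat u[V],\qquad \mathcal Z=\Psi_x+V_{xx}\Sigma(\cdot,\kappa).\tag{3.20}
$$
*In particular, $\kappa$ is $\Gamma$-valued and locally $1/2$-Hölder in $x$. Its local suprema and Hölder constants are a.s. square integrable in time.*

*Proof.* Put $\bar q=\max_i|q_{ii}|$. Multiply $V,\Psi,f,R$ by $e^{-\bar qt}$ and $\Phi$ by $e^{-\bar qT}$. This preserves the assumptions, with a smaller $\delta$, and does not change $\hat u[V]$. It replaces $q_{ij}$ by
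$$
\bar q_{ij}=q_{ij}+\bar q\,1_{\{i=j\}}\ge0,\qquad \sum_j\bar q_{ij}=\bar q .
$$
We work with the transformed system.

Set $L_*(t)=c_0L(1+T)e^{c_0\bar q(T-t)}$. Let $\mathcal B$ be the set of families of continuous fields with $U(t,\cdot,i)\in\mathcal C(L_*(t))$. It is complete for the metric
$$
d_\lambda(U,\tilde U)=\operatorname*{ess\,sup}_\omega\ \sup_{t,x,i}\ e^{\lambda t}\,\frac{|U-\tilde U|(t,x,i)}{1+x^2}.
$$
For $U\in\mathcal B$, let $(\mathcal TU)(i)$ solve the one-regime equation with the data of regime $i$ and running state cost
$$
f(i)+\sum_j\bar q_{ij}U(j)\in\mathcal C\big(L+\bar qL_*(t)\big).
$$
Since $c_0L+c_0\int_t^T(L+\bar qL_*)\,ds\le L_*(t)$, Lemma 3.3(c) gives $\mathcal T\mathcal B\subset\mathcal B$. By Lemma 3.3(d),
$$
d_\lambda(\mathcal TU,\mathcal T\tilde U)\le\frac{c\bar q}\lambda\,d_\lambda(U,\tilde U).
$$
For large $\lambda$ there is a fixed point. By Lemma 3.4, it solves the system and satisfies (3.20).

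By Lemma 3.5, any solution of the system satisfies $V=\mathcal TV$, whether or not it lies in $\mathcal B$. The last estimate applies to any two solutions, with a constant depending on their bounds. Taking $\lambda$ large proves uniqueness. $\Box$

## 4 Solution to the LQ problem (2.2)

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, and let $V$ and $\kappa$ be given by Theorem 3.6. For every $x\in\mathbb R$ and $i_0\in\mathcal M$, the closed-loop equation*
$$
dX=\beta\big(t,X,\kappa(t,X,\alpha_t),\alpha_t\big)dt+\Sigma\big(t,X,\kappa(t,X,\alpha_t),\alpha_t\big)'dW,\qquad X(0)=x,\tag{4.1}
$$
*has a unique continuous $\mathbb F$-adapted solution $X^*$. These solutions have a version for which $x\mapsto X^*(t)$ is an increasing homeomorphism of $\mathbb R$ for all $t$.*

*The control $u^*(t)=\kappa(t,X^*(t),\alpha_t)$ is the unique optimal control, and the optimal value is $V(0,x,i_0)$. More precisely, every admissible pair satisfies*
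$$
J(x,i_0,u)\ge V(0,x,i_0)+c\,\mathbb E\int_0^T\big|u(t)-\kappa(t,X(t),\alpha_t)\big|^2dt ,\tag{4.2}
$$
*where $c>0$ does not depend on $x$ or $u$.*

*Proof.* Inequality (4.2) follows from Lemma 3.1, (3.4), the continuity of $\kappa$ in $x$ and Fatou's lemma.

We next construct a solution of (4.1). At the fixed point in Theorem 3.6, Lemma 3.3 supplies a flow $\Xi_i$ for each regime. For dyadic $x$, the process $\Xi_i(\cdot,x)$ solves (4.1) with the regime frozen at $i$.

Let $\tau\le T$ be an $\mathbb F$-stopping time and let $\xi$ be $\mathcal F_\tau$-measurable. The variable $\xi_l=2^{-l}\lfloor2^l\xi\rfloor$ takes countably many dyadic values. Hence $\Xi_i(\cdot,\xi_l)$ solves the frozen equation on $[\tau,T]$. These processes converge uniformly to $\Xi_i(\cdot,\xi)$. Since $\kappa(i)\in\mathcal H$, their coefficients converge a.s. in $L^2(\tau,T)$. So the limit solves the frozen equation too.

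Let $0=\tau_0<\tau_1<\cdots$ be time zero and the jump times of $\alpha$. Between $\tau_k$ and $\tau_{k+1}\wedge T$, with $i=\alpha_{\tau_k}$, define
$$
X^*(t)=\Xi_i\Big(t,\ \Xi_i(\tau_k,\cdot)^{-1}\big(X^*(\tau_k)\big)\Big).
$$
There are finitely many jumps before $T$. Thus $X^*$ solves (4.1), and it depends on $x$ through a finite composition of increasing homeomorphisms.

Now let $X$ be any continuous adapted solution of (4.1), and put $u=\kappa(t,X,\alpha_t)$. The process
$$
n_r(t)=1+\max_i\sup_{|y|\le r}\big(|\kappa|+|\mathcal Z|\big)(t,y,i)
$$
belongs to $L^2(0,T)$ a.s. Hence so does $u$, and Lemma 3.1 applies. By (3.20), for $|X|\le r$ and a.e. $y\in(-r,r)$,
$$
0\le\mathcal G(t,y,u,\alpha_t)\le c_r\,n_r(t)\,\big|\kappa(t,X,\alpha_t)-\kappa(t,y,\alpha_t)\big| .
$$
Dominated convergence in (3.6) gives $S=0$.

The left side of (3.5) is therefore a nonnegative local martingale. Since $y^2\le c(1+V(t,y,i))$ and $u'Ru\le2h(u)+c$, it follows that
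$$
\sup_\tau\mathbb EX(\tau)^2+\mathbb E\int_0^Tu'Ru\,dt<\infty .
$$
By Lemma 2.1, $u$ is admissible. Lemma 3.1 then gives $J(x,i_0,u)=V(0,x,i_0)$, so $u$ is optimal by (4.2). The optimal control is unique, and it determines its state. Hence $X=X^*$. $\Box$

**Remark 4.2.** For the costs (2.3) and $\Gamma=\mathbb R^m$, one has $V_x=2(Px-K)$, with $P$ and $K$ as in [7]. Formula (3.1) then becomes the affine feedback of that paper. For a homogeneous problem with a fixed convex cone, $V=P_1(x^+)^2+P_2(x^-)^2$, as in [8, 6]. Thus $V_{xx}$ can jump even though $\kappa$ is continuous.

**Remark 4.3.** Finitely many quadratic pieces do not suffice in general. Take $dX=u\,dt+dW$, $u\ge0$, and the cost $\mathbb E[X(T)^2+\int_0^Tu^2dt]$. The value satisfies
$$
\partial_tV+\tfrac12V_{xx}=\tfrac14(V_x^-)^2,
$$
so it is $C^2$ in $x$ for $t<T$, by interior parabolic regularity. After scaling, the noise disappears as $|x|\to\infty$. Hence $V/x^2$ tends to $1$ at $+\infty$ and to $(1+T-t)^{-1}$ at $-\infty$. A $C^2$ function with finitely many quadratic pieces is a single quadratic, and cannot have these two limits.

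The regularity of the feedback has the following limits, even for quadratic costs.

**Proposition 4.4.** *(i) For every $s>1/2$, there is a problem satisfying Assumptions 1 and 2, with costs (2.3), whose feedback $\kappa(t,\cdot)$ fails to be locally $s$-Hölder for a set of $(t,\omega)$ of positive measure.*

*(ii) For every $d\ge3$, there is a problem with state in $\mathbb R^d$, satisfying the vector version of Assumption 1, with $f=0$ and $\Phi=|x|^2$, for which no field continuous in $x$ generates the optimal controls from all initial states.*

*Proof.* Take $\ell=n=1$ and $T=2$. For (i), let $d=1$ and $3/2<a<\min(2,1+s)$. For (ii), let $a=1$. Choose a compactly supported function $k$ on $\mathbb R^d$ that is smooth away from $0$ and equals $|y|^a$ near $0$. Since $a+d/2>2$, we have $k\in H^{2+\epsilon}(\mathbb R^d)$ for some $\epsilon\in(0,1)$.

Let $\gamma:[0,1]\to[0,1]^d$ be a Borel map carrying Lebesgue measure to Lebesgue measure. Put
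$$
M(t,y)=\int_0^tk(y-\gamma(r))\,dW(r),\qquad t\le1 .
$$
Every derivative $\partial k$ of order at most two satisfies
$$
\int_0^1\big|\partial k(y-\gamma(r))-\partial k(\tilde y-\gamma(r))\big|^2dr\le c\,|y-\tilde y|^{2\epsilon}.
$$
By the Burkholder–Davis–Gundy inequality, Kolmogorov's criterion and the stochastic Fubini theorem, $M$ has a version that is continuous in $t$ with values in $C^2$. Its support in $y$ lies in a fixed ball. Let $\tau>0$ be the first time its $C^2$ norm reaches a small constant $\epsilon_0$, or $\tau=1$ if there is no such time. Define the convex function
$$
F(w)=1+\sup_y\big\{w'y-\tfrac14|y|^2-M(\tau,y)\big\}.
$$
The difference $F(w)-1-|w|^2$ is supported in a fixed ball and has $C^2$ norm $O(\epsilon_0)$. The Hessian of $(1+\frac12|w|^2)^{1/2}$ is uniformly positive on that ball. Hence $(F(w)-\frac12|w|^2)^{1/2}$ is convex when $\epsilon_0$ is small.

Use controls $u=(u_1,u_2)\in\mathbb R^d\times\mathbb R$ and terminal cost $|X(2)|^2$.

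* On $[0,1]$, let $dX=u_1\,dW$, with running cost $u_2^2$ and no constraint.
* On $(1,2]$, let $dX=-u_1\,dt$, with running cost $\frac12|u_1|^2+u_2^2$ and the convex constraint $u_2\ge(F(u_1)-\frac12|u_1|^2)^{1/2}$.

The constraint set contains $(0,2)$, so Assumption 1 holds after a constant translation of the control.

By Jensen's inequality, the value at time $1$ is $\varphi(x)=\min_w\{|x-w|^2+F(w)\}$. Its convex conjugate is $\varphi^*(y)=\frac12|y|^2+M(\tau,y)-1$. From the initial state $y$, Fenchel's inequality gives
$$
\mathbb E\varphi(X(1))\ge|y|^2-\mathbb E\varphi^*(y),
$$
with equality exactly when $X(1)=\nabla\varphi^*(y)$. Therefore the optimal pair on $[0,1]$ is
$$
X^y(t)=y+\nabla M(t\wedge\tau,y),\qquad u_1^y(t)=\nabla k(y-\gamma(t))\,1_{\{t\le\tau\}},\qquad u_2^y=0 .
$$

The map $y\mapsto X^y(t)$ is bi-Lipschitz. Any feedback generating these controls satisfies
$$
\kappa_1(t,X^y(t))=\nabla k(y-\gamma(t))
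$$
for all rational $y$ and a.e. $(t,\omega)$ with $t<\tau$. In case (i), the right side has exact Hölder exponent $a-1<s$ at $\gamma(t)$. In case (ii), it equals $(y-\gamma(t))/|y-\gamma(t)|$ near $\gamma(t)$ and has no continuous extension. $\Box$

## 5 Application to constrained mean-variance asset-liability management

We use the market of [7, Section 5]. The investor's surplus, that is, assets minus liabilities, follows
$$
dX=(rX+\pi'\mu+b)\,dt+(\sigma'\pi+\rho)'dW,\qquad X(0)=x .\tag{5.1}
$$
Here $r$ is the interest rate, $\mu$ the vector of excess returns and $\sigma$ the $m\times n$ volatility matrix. The processes $b$ and $\rho$ describe the liability. All coefficients are evaluated at $(t,\alpha_t)$. The amounts invested in the stocks must now satisfy $\pi(t)\in\Gamma(t,\alpha_t)$. The choice $\Gamma=\mathbb R^m_+$ prohibits short sales.

**Assumption 3.** For each $i$, the processes $r,\mu,\sigma,b,\rho$ are bounded and $\mathbb F^W$-predictable, and $\sigma\sigma'\ge\delta I_m$. The sets $\Gamma$ are as in Assumption 1.

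For a target $z$, the problem is
$$
\text{minimize }\operatorname{Var}X(T)\quad\text{over admissible }\pi\text{ with }\mathbb EX(T)=z .\tag{5.2}
$$

To describe the feasible targets, let $(\vartheta,\xi)$ solve the linear system with bounded coefficients
$$
d\vartheta(i)=-\Big(r(i)\vartheta(i)+\sum_jq_{ij}\vartheta(j)\Big)dt+\xi(i)'dW,\qquad\vartheta(T,i)=1 .
$$
Put $\hat\mu(t)=(\vartheta\mu+\sigma\xi)(t,\alpha_t)$. Let $z_0$ be the expected terminal surplus under $\pi=0$, and define the possibly infinite numbers
$$
z_\pm=z_0\pm\mathbb E\int_0^T\sup_{a\in\Gamma(t,\alpha_t)}\big(\pm a'\hat\mu(t)\big)\,dt .
$$

For $\lambda\in\mathbb R$, let $(V^\lambda,\Psi^\lambda)$ and $\kappa^\lambda$ be given by Theorem 3.6 with
$$
A=r,\quad B=\mu,\quad C=0,\quad D=\sigma',\quad R=0,\quad f=0,\quad\Phi(x)=(x-\lambda)^2 .
$$
With $\theta=\sigma'(\sigma\sigma')^{-1}\mu$, the feedback $\kappa^\lambda$ is the version, continuous in $x$, of
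$$
\operatorname*{arg\,min}_{\pi\in\Gamma}\ \Big|\sigma'\pi+\rho+\frac{\Psi^\lambda_x+\theta V^\lambda_x}{V^\lambda_{xx}}\Big|^2 .\tag{5.3}
$$

**Theorem 5.1.** *Under Assumption 3, the feasible targets form an interval with endpoints $z_-$ and $z_+$. For $z\in(z_-,z_+)$, the minimal variance in (5.2) is*
$$
\max_{\lambda\in\mathbb R}\big\{V^\lambda(0,x,i_0)-(\lambda-z)^2\big\},\tag{5.4}
$$
*and the maximum is attained. For any maximizer $\lambda^*$, equation (5.1) with*
$$
\pi^*(t)=\kappa^{\lambda^*}(t,X(t),\alpha_t)
$$
*has a unique strong solution, and $\pi^*$ is the unique optimal portfolio.*

*Proof.* As in [7], apply Itô's formula to the product of $\vartheta(t,\alpha_t)$ and the difference between the surpluses under $\pi$ and $0$. This gives
$$
\mathbb EX(T)=z_0+\mathbb E\int_0^T\pi'\hat\mu\,dt .
$$
The feasible set is therefore an interval lying between $z_-$ and $z_+$. The Euclidean projections $\pi_k$ of $\pm k\hat\mu$ on $\Gamma$ are admissible, and
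$$
\pm\pi_k'\hat\mu\ge\sup_{a\in\Gamma}\Big(\pm a'\hat\mu-\frac{|a|^2}{2k}\Big).
$$
The right side is nonnegative and increases to $\sup_{a\in\Gamma}(\pm a'\hat\mu)$. This identifies the endpoints.

For feasible $z$, let $e(z)$ be the minimum of $\mathbb EX(T)^2$ subject to $\mathbb EX(T)=z$. By Lemma 2.1, it is attained at a unique portfolio $\pi^z$. The function $e$ is convex, so it has a subgradient $2\lambda_0$ at each interior point $z$. Then $\pi^z$ minimizes $\mathbb E(X(T)-\lambda_0)^2$ over all admissible portfolios.

For the surplus under $\pi^z$ and every $\lambda$, Theorem 4.1 gives
$$
\operatorname{Var}X(T)=\mathbb E(X(T)-\lambda)^2-(\lambda-z)^2\ge V^\lambda(0,x,i_0)-(\lambda-z)^2 .
$$
Equality holds at $\lambda_0$, which proves (5.4). Equality then holds at every maximizer $\lambda^*$. Thus $\pi^z$ is optimal for the terminal cost $(x-\lambda^*)^2$, and Theorem 4.1 gives the remaining assertions. $\Box$

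**Remark 5.2.** Suppose that $\Gamma$ is a cone and $b=\rho=0$. Uniqueness in Theorem 3.6 gives, for $\lambda\ne0$,
$$
V^\lambda(t,x,i)=\lambda^2V^{\operatorname{sgn}\lambda}\big(t,x/|\lambda|,i\big),\qquad
\kappa^\lambda(t,x,i)=|\lambda|\,\kappa^{\operatorname{sgn}\lambda}\big(t,x/|\lambda|,i\big).
$$
The three systems with $\lambda\in\{-1,0,1\}$ therefore determine the frontier and its optimal feedbacks on $(z_-,z_+)$. For $\Gamma=\mathbb R_+^m$, we have $z_+=\infty$ exactly when some component of $\hat\mu$ is positive on a set of positive measure. In that case Theorem 5.1 solves the no-shorting problem for every $z>z_0$, with a bounded interest rate that may depend on both the Brownian path and the regime.
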